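# How Many Buyers Do Dominant Strategies Cost? An $n\ln n$ Law for Multi-Item Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist sells $m$ items to additive buyers. Their types are drawn i.i.d. from a distribution with finite support, and a buyer's values may be arbitrarily correlated across items. Zuo (2017) traced the difference between the optimal Bayesian revenue $\mathrm{BRev}$ and the optimal dominant-strategy revenue $\mathrm{DRev}$ to one feature of the dual programs: a dominant-strategy virtual value may depend on the other buyers' values. We ask what this dependence is worth when it is measured in buyers.

Let $N(n,m)$ be the least $N$ such that, for every distribution on $m$ items, the best dominant-strategy auction with $N$ buyers earns at least as much as the best Bayesian auction with $n$ buyers. Myerson (1981) gives $N(n,1)=n$. We prove the following.

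1. In the worst case over the number of items,
$$\sup_m N(n,m)=(1+o(1))\,n\ln n .$$
2. For all $n$ and $m$, we have $N(n,m)\le n\ell+24n(\ell+16)^{3/4}$, where $\ell=\ln\min\{n,m\}$. Earlier bounds of Bulow–Klemperer type for additive buyers assume independent items, and those that match the revenue exactly grow without limit in $m$.
3. With $\exp(O(\ln^3 n))$ correlated items, $n\ln n-O(n)$ buyers can be necessary. The proof constructs virtual values that use the rivals' types to make many buyers compete for the same few items.
4. For all $n,m\ge2$, we have $N(n,m)=\Omega(n\min\{\ln n,\sqrt{\ln m}\})$. So a constant-factor increase in competition always pays for dominant strategies if and only if $\min\{n,m\}$ stays bounded.

## 1 Introduction

With several items, dominant strategies can cost revenue (Tang and Wang, 2016; Yao, 2017). Zuo (2017, Theorem 4.1) shows that they cost nothing exactly when an optimal dominant-strategy auction is induced by agent-independent virtual values. For independent items the loss is at most a constant factor (Yao, 2015; Cai, Devanur and Weinberg, 2016), and Yin (2026) determines its order for uniform values. These results keep the number of buyers fixed.

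Following Bulow and Klemperer (1996), another line of work asks how many extra buyers let *separate* auctions match the Bayesian optimum. For independent regular items, the answer is $\Theta(n\ln(2+m/n))$ when $n=O(m)$ and $\Theta(\sqrt{nm})$ when $n=\Omega(m)$ (Eden et al., 2017; Feldman et al., 2018; Beyhaghi and Weinberg, 2019; Derakhshan et al., 2024). For independent items, Cai and Saxena (2021) show that simple auctions with $O(n)$ buyers recover any fixed fraction below one of the optimum.

With correlated items, no number of extra buyers makes separate auctions sufficient for all distributions. Separate selling to $N$ buyers earns at most $N$ times its one-buyer revenue, and the latter can be an arbitrarily small fraction of the one-buyer optimum (Hart and Nisan, 2019). We allow every dominant-strategy auction, so that only the cost of the solution concept is measured. We know of no earlier bound on this cost, in buyers, for correlated items.

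**Roadmap.** Section 2 fixes notation, and Section 3 records two virtual welfare bounds. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds from five lemmas, whose proofs are in Section 7.

## 2 Notations

Subscripts index buyers and superscripts index items. Each buyer's type $v_i\in\mathbb R_+^m$ is drawn independently from a distribution $\mu$ with finite support $\mathcal V$. A profile is written $\boldsymbol v=(v_i,\boldsymbol v_{-i})$, and $z^+=\max\{z,0\}$.

### 2.1 Direct Auctions

An auction specifies allocations $x_i(\boldsymbol v)\in[0,1]^m$, with $\sum_i x_i^j(\boldsymbol v)\le1$ for every $j$, and payments $p_i(\boldsymbol v)\ge0$. Buyer $i$'s utility is $u_i(\boldsymbol v)=v_i\cdot x_i(\boldsymbol v)-p_i(\boldsymbol v)$.

### 2.2 The Two Implementations

A *dominant-strategy auction* satisfies, for all $i$, $\boldsymbol v$ and $v_i'\in\mathcal V$,
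$$u_i(\boldsymbol v)\ge v_i\cdot x_i(v_i',\boldsymbol v_{-i})-p_i(v_i',\boldsymbol v_{-i})\quad\text{(DSIC)},\qquad u_i(\boldsymbol v)\ge0\quad\text{(ex-post IR)}.$$
A *Bayesian auction* satisfies the same inequalities in expectation over $\boldsymbol v_{-i}$. The optimal expected revenues with $n$ buyers are $\mathrm{DRev}_n(\mu)$ and $\mathrm{BRev}_n(\mu)$.

### 2.3 The Matching Market Size

Define
$$N(n,m)=\min\{N:\ \mathrm{DRev}_N(\mu)\ge\mathrm{BRev}_n(\mu)\text{ for every }\mu\text{ on }m\text{ items}\}.$$
The seller can ignore a buyer, so $\mathrm{DRev}_N$ is nondecreasing in $N$. Worthless items change neither revenue, so $N(n,m)$ is nondecreasing in $m$. Finally $N(n,m)\ge n$, since one item with value uniform on $\{0,1\}$ yields revenue $1-2^{-N}$ from $N$ buyers under either implementation.

## 3 Virtual Welfare Bounds

### 3.1 Dominant-Strategy Implementation

Call functions $\varphi_i(\boldsymbol v)\in\mathbb R^m$ *virtual values* if every dominant-strategy auction satisfies
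$$\mathbb E_{v_i}[p_i(\boldsymbol v)]\le\mathbb E_{v_i}[\varphi_i(\boldsymbol v)\cdot x_i(\boldsymbol v)]\qquad\text{for all }i\text{ and }\boldsymbol v_{-i}.$$
They may depend on $\boldsymbol v_{-i}$. Summing over buyers and using the supply constraints gives the weak duality bound of Cai, Devanur and Weinberg (2016) and Zuo (2017):
$$\mathrm{DRev}_N\le\mathbb E\sum_j\max_i\varphi_i^j(\boldsymbol v)^+.\tag{1}$$

### 3.2 Bayesian Implementation

Fix an optimal Bayesian auction $(\bar x,\bar p)$ for $n$ buyers, and average its interim rules:
$$y(v)=\frac1n\sum_i\mathbb E_{\boldsymbol v_{-i}}\bar x_i(v,\boldsymbol v_{-i}),\qquad t(v)=\frac1n\sum_i\mathbb E_{\boldsymbol v_{-i}}\bar p_i(v,\boldsymbol v_{-i}).$$
Then $(y,t)$ is an incentive compatible, individually rational menu for one buyer, and $\mathrm{BRev}_n=n\,\mathbb E\,t(v)$. For every $f:\mathcal V\to\mathbb R_+^m$, the supply constraints give
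$$n\,\mathbb E[f(v)\cdot y(v)]\le\sum_j\mathbb E\max_{i\le n}f^j(v_i).\tag{2}$$

## 4 Characterization

**Corollary 4.1.**

1. As $n\to\infty$,
$$n\ln n-O(n)\le\sup_mN(n,m)\le n\ln n+O\big(n(\ln n)^{3/4}\big).$$
The lower bound already holds for some $m=\exp(O(\ln^3n))$.
2. If $n\to\infty$ and $\ln m/\ln^2n\to\infty$, then $N(n,m)=(1+o(1))\,n\ln n$.
3. There are absolute constants $c,c'>0$ such that, for all $n,m\ge2$,
$$c\,n\min\{\ln n,\sqrt{\ln m}\}\le N(n,m)\le c'\,n\min\{\ln n,\ln m\}.$$

The corollary follows from two explicit bounds.

**Theorem 4.2 (Upper Bound).** For all $n,m\ge1$, with $\ell=\ln\min\{n,m\}$,
$$N(n,m)\le n\ell+24n(\ell+16)^{3/4}.$$

**Theorem 4.3 (Lower Bound).** Let $k,\kappa\ge2$ be integers with $k^2\le n$ and $(\kappa k^4)^{3\kappa}\le m$. Then
$$N(n,m)\ge n\cdot\frac{2\ln k-4}{1+(6\ln k+3)/\kappa}.$$

*Proof of Corollary 4.1.* All the upper bounds follow from Theorem 4.2. For the lower bounds we choose $k$ and $\kappa$ in Theorem 4.3.

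For part 1, take $k=\lfloor\sqrt n\rfloor$ and $\kappa=\lceil\ln^2n\rceil$. The numerator is $\ln n-O(1)$, the denominator is $1+O(1/\ln n)$, and $3\kappa\ln(\kappa k^4)=O(\ln^3n)$.

For part 2, let $\gamma=\ln m/\ln^2n$. Keep the same $k$ and take $\kappa=\lceil\ln n\cdot\min\{\ln n,\sqrt\gamma\}\rceil$. The denominator tends to one, and $3\kappa\ln(\kappa k^4)=O(\sqrt\gamma\ln^2n)=o(\ln m)$.

For part 3, let $L=\min\{\ln n,\sqrt{\ln m}\}$. When $L$ is below an absolute constant, use $N(n,m)\ge n$. Otherwise take $k=\lfloor e^{L/8}\rfloor$ and $\kappa=\lceil\ln k\rceil$. Then $k^2\le n$ and $3\kappa\ln(\kappa k^4)\le30\ln^2k\le\ln m$. The theorem gives $N(n,m)\ge n(2\ln k-4)/9=\Omega(nL)$. ∎

## 5 The Upper Bound

We split Bayesian revenue at reference prices that a buyer rarely exceeds. One group of buyers recovers the part above these prices, and a second group recovers the part below them.

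The split is a variant of the core–tail method (Li and Yao, 2013; Babaioff et al., 2014). Sequential item pricing with entry fees comes from Chawla and Miller (2016) and Cai and Zhao (2017). Here we must avoid independence across items, and we can afford no loss at all on the part below the prices.

Fix $\mu$ and a parameter $\theta\in(0,1)$. Let $F_j(z)=\Pr[v^j\le z]$, and define
$$r^j=\min\{z\ge0:\Pr[v^j>z]\le\theta\},\qquad S(v)=\sum_j(v^j-r^j)^+,$$
$$R=\max_{s\ge0}\,s\Pr[S\ge s],\qquad T=R/\theta.$$
Thus $S$ is a buyer's surplus at the prices $r$, and $R$ is the revenue of the best entry fee for access to these prices. We will use
$$F_j(z)<1-\theta\ \text{ for }0\le z<r^j,\qquad\Pr[S>T]\le\theta.\tag{3}$$
If $R=0$, then $S$ vanishes on $\mathcal V$, so the second inequality holds in that case too.

For the menu $(y,t)$ of Section 3.2, let $g(v)=t(v)-r\cdot y(v)$ be the profit when items cost $r$. Set
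$$G=\mathbb E\big[g\,\mathbf 1\{g>T\}\big],\qquad W=\sum_j\int_0^{r^j}\big(1-F_j(z)^{2n+1}\big)\,dz.$$

**Lemma 5.1 (Benchmark).**
$$\mathrm{BRev}_n\le W+nR\big(2+\ln\min\{m,1/\theta\}\big)+nG.$$

**Lemma 5.2 (First Group).** Let $\eta\in(0,1)$, and let $M$ be a positive integer with $M\theta\le\eta^2$. Some dominant-strategy auction for $M$ buyers has expected profit, at item costs $r$, of at least $(1-\eta)^2M\max\{R,G\}$.

**Lemma 5.3 (Second Group).** Let $K$ be a positive integer with $K\theta\le1$ and $K^2\theta\ge6(2n+1)$. Let $Y^j$ be the second-highest value for item $j$ among $K+1$ buyers. Then $\sum_j\mathbb E\min\{Y^j,r^j\}\ge W$.

*Proof of Theorem 4.2.* Run the auction of Lemma 5.2 on $M$ buyers, and let $X^j\in[0,1]$ be the quantity of item $j$ that it sells. Sell the remaining quantity $1-X^j$ to $K+1$ other buyers by a second-price auction.

The first group's outcomes do not depend on the second group's reports. The second group's reports do not affect the quantities offered to it. So the combined auction is DSIC and ex-post IR.

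Since $X^j$ and $Y^j$ are independent, its revenue is the first group's profit plus
$$\sum_j\Big(r^j\,\mathbb EX^j+(1-\mathbb EX^j)\,\mathbb EY^j\Big)\ge\sum_j\mathbb E\min\{Y^j,r^j\}\ge W.$$
By Lemma 5.1, we therefore have $\mathrm{DRev}_{M+K+1}\ge\mathrm{BRev}_n$ whenever the hypotheses of Lemmas 5.2 and 5.3 hold and
$$(1-\eta)^2M\ge n\big(3+\ln\min\{m,1/\theta\}\big).\tag{4}$$

Let $\Lambda=\ell+16$, and choose
$$\eta=\Lambda^{-1/4},\qquad\theta=\frac1{8n\Lambda^{3/2}},\qquad K=\lceil12n\Lambda^{3/4}\rceil,\qquad M=\left\lceil\frac{n(\Lambda+\frac32\ln\Lambda)}{(1-\eta)^2}\right\rceil.$$
We check the requirements.

- We have $\ln\min\{m,1/\theta\}\le\ell+\ln8+\frac32\ln\Lambda$, so (4) holds.
- Since $\eta\le\frac12$ and $\frac32\ln\Lambda\le\Lambda/2$, we have $M\le8n\Lambda$. Hence $M\theta\le\eta^2$.
- We have $K^2\theta\ge18n\ge6(2n+1)$ and $K\theta\le13/(8\Lambda^{3/4})<1$.

Finally, $(1-\eta)^{-2}\le1+6\eta\le4$, so
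$$M+K+1\le n\Lambda+18n\Lambda^{3/4}+6n\ln\Lambda+3\le n\ell+24n\Lambda^{3/4}.$$
The last step uses $\Lambda^{3/4}\ge8$ and $\ln\Lambda\le\Lambda^{3/4}/2$. ∎

## 6 The Lower Bound

In our construction, a buyer wants one main item, for which her value follows an equal-revenue distribution. The seller also owns many auxiliary items, called *keys*. A buyer who understates her main value is made to buy a key that is worthless to her.

In expectation over the rivals, each key that the seller needs for this purpose is almost always available. Once the rivals are known, many buyers turn out to need the same keys.

### 6.1 The Distribution

Fix $n,k,\kappa$ as in Theorem 4.3, and put
$$\lambda=k^2/n,\qquad q=k-1,\qquad Q=\kappa k^4,\qquad P=40Q^\kappa.$$

**Levels.** For $h=0,\dots,q$, let $w_h=\big(k/(k-h)\big)^2$, so that $w_0=1$ and $w_q=k^2$. For $s\in[q]$, let $\Delta_s=w_s-w_{s-1}$. A random level satisfies $\Pr[\text{level}\ge h]=1/w_h$. Consequently,
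$$\Pr[\text{level}>h]\,\Delta_{h+1}=\Pr[\text{level}=h]\,w_h\qquad(h<q).\tag{5}$$
The mean of $w_{\text{level}}$ is
$$H=1+\sum_{h<q}\Big(1-\frac{w_h}{w_{h+1}}\Big)=\sum_{d=1}^k\Big(\frac2d-\frac1{d^2}\Big).$$
Since $\sum_{d\ge1}d^{-2}<1.65$, we have
$$2\ln k-1.65\le H\le2\ln k+1,\qquad\sum_{h<q}w_h\le0.65\,k^2.\tag{6}$$

**Items.** There is a *main item* for each $a\in[Q]$. A *block* is a nonempty set $I\subseteq[Q]$ with $|I|\le\kappa$. There are at most $Q^\kappa$ blocks.

For each $s\in[q]$, each block $I$ and each $c\in\mathbb Z_P$, there is a *key* $(s,I,c)$ with *base value* $2\Delta_s$. Let $C$ be the total base value of all keys. Then
$$C\le2PQ^\kappa k^2.\tag{7}$$
The number of items is at most $Q+40qQ^{2\kappa}\le Q^{3\kappa}\le m$. Add worthless items to make it exactly $m$.

**Types.** With probability $1-\lambda$, a buyer is *idle*. She values every key at its base value and every main item at zero.

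Otherwise she is *active*. She draws a uniform *class* $a\in[Q]$ and, independently, a level $h$. Then, independently for each $s\in[q]$, she draws a string
$$z_s=(z_{s,I})_{I\ni a}$$
with one entry in $\mathbb Z_P$ for each block containing $a$. If $s\le h$, the string is uniform among those with nonzero sum. If $s>h$, it is uniform among those with zero sum.

The keys $(s,I,z_{s,I})$ with $I\ni a$ are her *holes*. She values main item $a$ at $w_h$, the other main items and her holes at zero, and all other keys at their base values. Her value vector determines $a$, $h$ and the strings.

Each string has at least two entries, so each individual entry is uniform on $\mathbb Z_P$. Thus a given key is a hole of a given buyer with probability at most $1/P$.

### 6.2 The Two Revenues

**Lemma 6.1 (Bayesian Revenue).**
$$\mathrm{BRev}_n\ge C+k^2(2\ln k-2).$$

To bound dominant-strategy revenue, consider a profile of $N$ buyers. For each $h<q$, list the active buyers of level $h$ in order of index. Cut the list into consecutive groups of $\kappa$ buyers, allowing the last group to be smaller. The classes of a group's members form a block.

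Write $I_i(\boldsymbol v)$ for the block of buyer $i$'s group. It contains her class. It is determined by her class, her level and $\boldsymbol v_{-i}$, and it does not depend on her strings.

**Lemma 6.2 (Agent-Dependent Virtual Values).** If buyer $i$ is active with class $a$ and level $h<q$, set
$$\varphi_i^a(\boldsymbol v)=0,\qquad\varphi_i^j(\boldsymbol v)=v_i^j+\frac{2w_h}{P-1}\quad\text{for each key }j=(h+1,I_i(\boldsymbol v),c),\ c\in\mathbb Z_P.$$
In every other case set $\varphi_i^j(\boldsymbol v)=v_i^j$. These functions are virtual values in the sense of Section 3.1.

The virtual value of the main item falls to zero, and the virtual values of $P$ keys rise. All members of a group have the increase on the *same* keys. Since (1) takes a maximum over buyers, the increase is counted only once per group.

*Proof of Theorem 4.3.* Apply (1) to these virtual values.

A main item has positive virtual value only for an active buyer of level $q$. Hence the main items contribute at most $N\lambda\cdot(1/w_q)\cdot w_q=N\lambda$ in expectation.

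Let $n_h$ be the number of active buyers of level $h$. They form at most $n_h/\kappa+1$ groups. Each group adds at most $2w_hP/(P-1)\le3w_h$ to the total base value $C$. By (6), the keys contribute at most
$$C+3\,\mathbb E\sum_{h<q}w_h\Big(\frac{n_h}\kappa+1\Big)\le C+\frac{3N\lambda H}\kappa+2k^2.$$
Therefore, for every $N$,
$$\mathrm{DRev}_N\le C+k^2\left[\frac Nn\Big(1+\frac{3H}\kappa\Big)+2\right].$$
By Lemma 6.1, the inequality $\mathrm{DRev}_N\ge\mathrm{BRev}_n$ forces
$$\frac Nn\Big(1+\frac{3H}\kappa\Big)\ge2\ln k-4.$$
The bound $H\le2\ln k+1$ completes the proof. ∎

## 7 Missing Proofs

*Proof of Lemma 5.1.* Let $\omega(v)=1$ if $S(v)\le T$, and $\omega(v)=T/S(v)$ otherwise. Then $\omega S=\min\{S,T\}$. Define
$$f^j(v)=r^j-\omega(v)\,(r^j-v^j)^+\ \ge0.$$
Individual rationality and $y\in[0,1]^m$ give
$$t(v)\le v\cdot y(v)\le\sum_j\big(r^j-(r^j-v^j)^+\big)\,y^j(v)+S(v).$$
We also have $t(v)=r\cdot y(v)+g(v)$. Combining these two relations with weights $\omega$ and $1-\omega$ yields
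$$t\le f\cdot y+\min\{S,T\}+(1-\omega)\,g.\tag{8}$$
We bound the three terms in turn.

*First term.* For each item $j$,
$$r^j-\max_{i\le n}f^j(v_i)=\min_{i\le n}\omega(v_i)(r^j-v_i^j)^+\ge\int_0^{r^j}\min_{i\le n}\Big(\omega(v_i)\,\mathbf 1\{v_i^j\le z\}\Big)\,dz.$$
Fix $z<r^j$ with $\beta=F_j(z)>0$. If $R>0$, then
$$\Pr[\omega<\beta]=\Pr[S>T/\beta]\le\beta R/T=\beta\theta.$$
If $R=0$, this probability is zero. In either case, (3) gives
$$\Pr[v^j\le z\text{ and }\omega\ge\beta]\ge\beta(1-\theta)\ge\beta^2.$$
With probability at least $\beta^{2n}$, this event occurs for all $n$ buyers, and the integrand is then at least $\beta$. So the expected integrand is at least $F_j(z)^{2n+1}$. This also holds trivially when $F_j(z)=0$. By (2), we obtain $n\,\mathbb E[f\cdot y]\le W$.

*Second term.* Let $\sigma=\min\{1,m\theta\}\ge\theta$. A union bound gives $\Pr[S>0]\le\sigma$, so $\Pr[S>s]\le\min\{\sigma,R/s\}$ for $s>0$. Hence
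$$\mathbb E\min\{S,T\}\le R\Big(1+\ln\frac\sigma\theta\Big)=R\big(1+\ln\min\{m,1/\theta\}\big).$$

*Third term.* The factor $1-\omega$ lies in $[0,1]$ and vanishes unless $S>T$. Therefore
$$(1-\omega)\,g\le T\,\mathbf 1\{S>T\}+g\,\mathbf 1\{g>T\}.$$
The right side has expectation at most $R+G$.

Taking expectations in (8) and multiplying by $n$ proves the lemma. ∎

*Proof of Lemma 5.2.* We give two auctions and use the better one. Both visit the buyers in a fixed order. Each buyer receives her favorite option from a menu that contains the empty option and depends only on earlier reports. So both auctions are DSIC and ex-post IR.

*Entry fees.* Let $s^*$ attain the maximum defining $R$. Each buyer may pay $(1-\eta)s^*$ for the right to buy any remaining items at the prices $r$. She enters when indifferent, and she buys only items with $v^j>r^j$.

Each item is gone before her turn with probability at most $M\theta\le\eta^2$, independently of her type. Given her type $v$, the expected surplus lost to missing items is therefore at most $\eta^2S(v)$. By Markov's inequality, she retains surplus at least $(1-\eta)S(v)$ with probability at least $1-\eta$.

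Thus she enters with probability at least $(1-\eta)\Pr[S\ge s^*]$. Item sales at the prices $r$ add no profit or loss, so the expected profit is at least $(1-\eta)^2MR$.

*One large sale.* Offer the options $(y(v),t(v))$ with $g(v)>T$, together with the empty option. Stop after the first purchase. A type $v$ with $g(v)>T$ finds her own option optimal, and we assign it to her.

Every purchase has positive profit. So a buyer who is reached yields expected profit at least $G$. If type $v'$ buys the option of $v$, then $v'\cdot y(v)\ge t(v)$, and hence
$$S(v')\ge(v'-r)\cdot y(v)\ge g(v)>T.$$
By (3), each buyer purchases with probability at most $\theta$. Every buyer is therefore reached with probability at least $1-M\theta\ge(1-\eta)^2$, independently of her type. The expected profit is at least $(1-\eta)^2MG$. ∎

*Proof of Lemma 5.3.* Fix $j$ and $z<r^j$. Write $\beta=F_j(z)$ and $\alpha=1-\beta>\theta$. Then
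$$\Pr[Y^j\le z]=\beta^{K+1}+(K+1)\alpha\beta^K=\beta^K(1+K\alpha).$$
The function $\ln(1+u)/u$ is decreasing, and it is at most $1-u/6$ on $(0,1]$. Since $K\alpha>K\theta$ and $K\theta\le1$,
$$\ln(1+K\alpha)\le K\alpha\Big(1-\frac{K\theta}6\Big)\le(K-2n-1)\,\alpha.$$
Also $K\ge K^2\theta>2n+1$ and $\beta e^\alpha\le1$. Thus
$$\Pr[Y^j\le z]\le\beta^{2n+1}(\beta e^\alpha)^{K-2n-1}\le\beta^{2n+1}.$$
Integrating $\Pr[Y^j>z]$ over $[0,r^j)$ and summing over $j$ gives the claim. ∎

*Proof of Lemma 6.1.* Use the following auction for $n$ buyers.

- Main item $a$ goes to the active buyer of class $a$ if there is exactly one. Otherwise it is unsold.
- Key $(s,I,c)$ goes to a buyer for whom it is not a hole, if there is one. Active buyers whose class lies in $I$ have priority, and remaining ties are broken by index.
- Each buyer pays her reported value for what she receives.

Truthful utility is zero at every profile. Fix a buyer, and let $\pi(v)$ be her interim allocation when she reports $v$. If her type is $v'$, this report gives expected utility $(v'-v)\cdot\pi(v)$. We show that this is never positive.

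She receives only keys that $v$ values at their base values, so every key contributes a nonpositive amount. A main item contributes a positive amount only if $v$ and $v'$ are active, have the same class $a$, and have levels $h<h'$ respectively. That amount is at most
$$w_{h'}-w_h=\sum_{s=h+1}^{h'}\Delta_s.$$

For each $s$ in this sum, the string $z_s$ of $v$ has zero sum, while the string $z_s'$ of $v'$ does not. They therefore differ at some block $I\ni a$. The key $(s,I,z'_{s,I})$ is a hole of $v'$ but not of $v$.

Reporting $v$ wins this key whenever no rival is active with class in $I$. This has probability at least
$$1-n\lambda\kappa/Q=1-k^{-2}\ge\tfrac12.$$
So the key contributes at most $-\frac12\cdot2\Delta_s=-\Delta_s$. These keys are distinct for distinct $s$, and together they cancel the gain on the main item. The auction is therefore Bayesian incentive compatible.

It remains to compute its revenue. A key is sold at its base value unless it is a hole of all $n\ge2$ buyers, which has probability at most $P^{-2}$. By (7), the keys earn at least
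$$C-C/P^2\ge C-0.05\,k^2.$$
An active buyer is alone in her class with probability at least $1-n\lambda/Q=1-1/(\kappa k^2)$. So the main items earn at least $k^2H-H/\kappa$. By (6) and $k,\kappa\ge2$, we have $H/\kappa\le\ln k+\frac12\le0.3\,k^2$. The total is at least
$$C+k^2(H-0.35)\ge C+k^2(2\ln k-2).\qquad∎$$

*Proof of Lemma 6.2.* Fix a dominant-strategy auction, a buyer $i$ and a rival profile $\boldsymbol v_{-i}$. Write $x(v)$, $p(v)$ and $u(v)$ for her allocation, payment and utility.

For the idle type, individual rationality gives $p\le v\cdot x=\varphi_i\cdot x$. Now condition on her being active with class $a$. Let $U_h$ be her expected utility given level $h$. For $h<q$, let $I_h$ be the block of her group when her level is $h$. Under our conditioning, $I_h$ is a fixed block containing $a$.

Draw a type $v$ of level $h<q$ and, independently, a uniform $\tau\in\mathbb Z_P\setminus\{0\}$. Form $v^\tau$ by raising the level to $h+1$ and adding $\tau$ to the entry $z_{h+1,I_h}$.

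The map $(z_{h+1},\tau)\mapsto z^\tau_{h+1}$ is a bijection from pairs consisting of a zero-sum string and a nonzero residue onto the strings with nonzero sum. All other strings have the same law at levels $h$ and $h+1$. Hence $v^\tau$ has exactly the law of a type of class $a$ and level $h+1$.

By DSIC,
$$u(v^\tau)\ge u(v)+(v^\tau-v)\cdot x(v).$$
The vector $v^\tau-v$ has three nonzero coordinates. It equals $\Delta_{h+1}$ on main item $a$, $2\Delta_{h+1}$ on the old hole, and $-2\Delta_{h+1}$ on the new hole. Given $v$, each key $(h+1,I_h,c)$ is the new hole with probability at most $1/(P-1)$. Dropping the nonnegative term for the old hole and taking expectations gives
$$U_{h+1}-U_h\ge\Delta_{h+1}\,\mathbb E[A_h(v)\mid\text{level }h],$$
where
$$A_h(v)=x^a(v)-\frac2{P-1}\sum_{c\in\mathbb Z_P}x^{(h+1,I_h,c)}(v).$$

Now use $U_0\ge0$ and (5):
$$\mathbb E\,u=U_0+\sum_{h<q}\Pr[\text{level}>h]\,(U_{h+1}-U_h)\ge\sum_{h<q}\Pr[\text{level}=h]\,w_h\,\mathbb E[A_h(v)\mid\text{level }h].$$
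By the definition of $\varphi_i$, we have $(v-\varphi_i)\cdot x=w_hA_h(v)$ at every level $h<q$, and $(v-\varphi_i)\cdot x=0$ at level $q$. So $\mathbb E\,u\ge\mathbb E[(v-\varphi_i)\cdot x]$.

Since $p=v\cdot x-u$, it follows that $\mathbb E\,p\le\mathbb E[\varphi_i\cdot x]$. Averaging over the classes and the idle type proves the lemma. ∎

## 8 Future Work

When $n$ is much larger than $m$, our bounds place $N(n,m)/n$ between the orders $\sqrt{\ln m}$ and $\ln m$. We do not know which is correct.

Our lower bound concerns matching the Bayesian revenue exactly. In its instances the keys supply almost all the revenue, so the relative shortfall is tiny. It would be interesting to determine how many buyers are needed to recover a $1-\varepsilon$ fraction when items are correlated.
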